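# Mean-Square Stability and Stabilizability of LTI Systems Under Multiplicative Perturbations of Unknown Spatial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study a stable, strictly causal, discrete-time LTI plant in feedback with $m$ multiplicative noises whose spatial correlation is unknown. The noises are martingale differences with bounded conditional variances, so their correlation may depend on the past. We ask how conservative a diagonally scaled $\mathcal H_2$ test is in this setting. For complex noises, the test underestimates the tolerable variance by a factor of at most $2$, for every $m$, and $2$ is the best constant over plants with complex coefficients. For real plants and noises, the factor is at most $6\ln m$ when $m\ge2$, and it can be of order $\ln m/(\ln\ln m)^3$. The logarithmic bound extends to design: for a stabilizable real plant, a static gain obtained from a linear matrix inequality is within this factor of every causal, possibly nonlinear, state feedback. In contrast, for i.i.d. noise vectors of unknown correlation, the worst-case margin is NP-hard to approximate within any constant factor.

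## 1 Introduction

Control loops closed over communication networks suffer fading and data loss, which are commonly modelled by multiplicative noises [2]. For mutually uncorrelated channels, mean-square stability is decided by the spectral radius of a matrix of squared $\mathcal H_2$ norms [2, 3]. Channels that share a medium, however, are correlated. Bamieh and Filo [4], and Chen, Ding, Peng, Qi and Chen [1], obtained an exact spectral condition for this case, and [1] used it to derive stabilizability conditions for first-order plants.

That condition needs the covariance matrix of the noises, or an upper bound on it in the Loewner order. Each receiver can estimate the variance of its own link, but cross-correlations require joint measurements and change with the traffic. This raises the question: *what can be guaranteed when only the variances are known?* The covariance matrices with a given diagonal have no largest element. Replacing them by a common upper bound can lose a factor of $m$ in the tolerable variance (Example 2).

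In this paper, we allow any correlation, including one that depends on the past, and we compare the true margin with a convex test. Theorem 1 shows that the loss is at most $2$ for complex gains, such as those of baseband fading models. Theorem 2 bounds it by $6\ln m$ for real gains, and gives the same guarantee for state-feedback design against nonlinear competitors. Theorem 3 shows that the first bound is sharp over complex plants, and that the second is sharp up to a power of $\ln\ln m$. Theorem 4 shows that the apparently simpler problem with a constant unknown correlation admits no constant-factor polynomial-time approximation unless P = NP.

Besides [1, 4], the closest works are the scaling characterization of stochastic stability radii for independent noises [5], the mean-square stability radii for block-structured uncertainties [6], and distributionally robust design with a Loewner bound on the covariance [7]. Sufficiency of our test is a routine scaling argument of the kind found in [8]. The contribution lies in the converse statements and their sharpness, for which we know no precedent. Exactness theorems for deterministic scalings [9] use perturbations with memory, and do not apply to the memoryless gains considered here.

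We use the following notation. The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. The symbols $\rho(\cdot)$, $(\cdot)^{\mathrm H}$, $\circ$ and $\preceq$ denote the spectral radius, the conjugate transpose, the Hadamard product and the Loewner order. We write $|\cdot|$ for the Euclidean norm, $\operatorname{avg}$ for a uniform average over a finite set, and $\operatorname{sgn}x=x/|x|$, with $\operatorname{sgn}0=1$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. For a process, $\|f\|^2=\sum_k\mathbb E|f(k)|^2$.

## 2 Problem Formulation and Preliminaries

Let $G$ be an $m\times m$ stable, strictly causal, finite-dimensional LTI plant with impulse response $G_1,G_2,\ldots$ over $\mathbb K$. We consider the loop

$$
y(k)=\sum_{l\ge1}G_l\,e(k-l),\qquad e(k)=d(k)+\Delta(k)y(k), \tag{1}
$$

where $\Delta(k)=\operatorname{diag}(\Delta_1(k),\ldots,\Delta_m(k))$ and all signals vanish for $k<0$.

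### 2.1 Multiplicative Uncertainty of Unknown Correlation

The processes $\Delta$ and $d$ have entries in $\mathbb K$ and are adapted to a filtration $(\mathcal F_k)_{k\in\mathbb Z}$.

**Assumption 1.** For all $i$ and $k$, $\ \mathbb E[\Delta_i(k)\mid\mathcal F_{k-1}]=0$ and $\mathbb E[|\Delta_i(k)|^2\mid\mathcal F_{k-1}]\le\sigma^2$.

**Assumption 2.** The input satisfies $\mathbb E[d(k)\mid\mathcal F_{k-1}]=0$ and $\sup_k\mathbb E|d(k)|^2<\infty$. Given $\mathcal F_{k-1}$, it is uncorrelated with $\Delta(k)$.

We call such a pair $(\Delta,d)$ *admissible*. Nothing is assumed about the joint law of the $m$ gains. Unequal variance bounds can be absorbed into the rows of $G$. Under these assumptions, $y$ is predictable and $e$ is a square-integrable martingale difference sequence.

### 2.2 Robust Mean-Square Stability

**Definition 1.** The loop (1) is *robustly mean-square stable at level* $\sigma^2$ if $\sup_k\mathbb E|y(k)|^2<\infty$ for every filtration and every admissible pair. The reciprocal of the supremum of such levels is denoted by $\nu_{\mathbb K}(G)$.

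We compare $\nu_{\mathbb K}(G)$ with

$$
\bar\nu(G)=\inf\Big\{\gamma>0:\ \sum_{l\ge1}G_l^{\mathrm H}DG_l\prec\gamma D\ \text{ for some diagonal }D\succ0\Big\}, \tag{2}
$$

which can be computed by bisection over linear matrix inequalities (LMIs). Put $\Phi(Y)=\sum_lG_lYG_l^{\mathrm H}$.

We use the standard semidefinite alternative: a real linear space of Hermitian (or real symmetric) matrices contains no positive definite matrix if and only if it is orthogonal to a nonzero positive semidefinite one.

**Lemma 1.** *Let $\gamma>0$. Then $\gamma\le\bar\nu(G)$ if and only if some nonzero $Y\succeq0$ satisfies $\Phi(Y)_{ii}\ge\gamma Y_{ii}$ for all $i$.*

*Proof.* The feasible values of $\gamma$ in (2) form the open half-line $(\bar\nu(G),\infty)$. Apply the alternative to the matrices $\operatorname{diag}(\gamma D-\sum_lG_l^{\mathrm H}DG_l,\ D)$. Infeasibility is equivalent to the existence of $Y\succeq0$ and $t_i\ge0$, not all zero, with $\gamma Y_{ii}-\Phi(Y)_{ii}+t_i=0$ for all $i$. If $Y=0$, then all $t_i$ vanish too. ∎

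**Theorem 1.** *Let $G$ be stable and strictly causal.*

*(i) If $\sigma^2\bar\nu(G)<1$, the loop (1) is robustly mean-square stable at level $\sigma^2$.*

*(ii) If $\sigma^2\bar\nu(G)>2$, there is an admissible complex pair, with $d$ of finite duration, for which $\mathbb E|y(k)|$ grows exponentially.*

*Consequently,*
$$\nu_{\mathbb C}(G)\le\bar\nu(G)\le2\,\nu_{\mathbb C}(G).$$

*Proof.* Sufficiency. Since $G_l$ decays exponentially, there are a diagonal $D\succ0$ and numbers $\theta>1>\kappa$ such that $\sigma^2\sum_l\theta^lG_l^{\mathrm H}DG_l\preceq\kappa D$. Write $|x|_D^2=x^{\mathrm H}Dx$. Because $D$ is diagonal and $e$ is a martingale difference sequence,

$$
\mathbb E|e(k)|_D^2\le\mathbb E|d(k)|_D^2+\sigma^2\sum_l\mathbb E|G_le(k-l)|_D^2 .
$$

Multiplying by $\theta^k$ and summing gives

$$
(1-\kappa)\sum_{k\le T}\theta^k\,\mathbb E|e(k)|_D^2\le\sum_{k\le T}\theta^k\,\mathbb E|d(k)|_D^2=O(\theta^T).
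$$

The term $k=T$ shows that $e$ has bounded variance, and hence so does $y$.

Necessity up to the factor 2. We need the following special case of Janson's inequality [10].

**Lemma 2.** *If $x\in\mathbb C$ and $\zeta_t$ is a centered circular complex Gaussian variable of variance $t$, then $\mathbb E|x+\zeta_t|\ge(|x|^2+t/2)^{1/2}$.*

Indeed, let $f(t)=\mathbb E|x+\zeta_t|$. The distributional Laplacian of $|x|$ in the plane is $1/|x|$. The heat equation and Jensen's inequality give $f'(t)=\frac14\mathbb E|x+\zeta_t|^{-1}\ge1/(4f(t))$ for $t>0$. Thus $(f^2)'\ge1/2$, which proves the lemma.

Take $Y$ from Lemma 1 with $\gamma=\bar\nu(G)$. Since $\sigma^2\bar\nu(G)>2$, there are an integer $L$ and a number $r>1$ such that

$$
\frac{\sigma^2}{2}\sum_{l=1}^Lr^{-2l}(G_lYG_l^{\mathrm H})_{ii}\ge Y_{ii}\qquad\text{for all }i. \tag{3}
$$

Let the filtration be generated by i.i.d. circular Gaussian vectors $\zeta(t)$ of covariance $Y$. We construct the gains inductively so that

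$$
e_i(t)=b_i(t)\zeta_i(t),\qquad b_i(t)\ge0\text{ predictable},\qquad\mathbb E\,b_i(t)=r^t. \tag{4}
$$

For $0\le t<L$, take $\Delta(t)=0$ and $d(t)=r^t\zeta(t)$. Afterwards take $d=0$.

Suppose that $k\ge L$ and that (4) holds for $0\le t<k$. Fix $i$, and let $F_t=\sum_{t'\le t}(G_{k-t'}e(t'))_i$, so that $F_{k-1}=y_i(k)$. Given $\mathcal F_{t-1}$, the increment $F_t-F_{t-1}$ is circular Gaussian with standard deviation

$$
s_t=|g\operatorname{diag}(b(t))\,Y^{1/2}|,
$$

where $g$ is the $i$th row of $G_{k-t}$. By Jensen's inequality, $(\mathbb Es_t)^2\ge r^{2t}(G_{k-t}YG_{k-t}^{\mathrm H})_{ii}$. By Lemma 2 and Jensen's inequality again,

$$
\mathbb E|F_t|\ge\mathbb E\big(|F_{t-1}|^2+\tfrac12s_t^2\big)^{1/2}\ge\big((\mathbb E|F_{t-1}|)^2+\tfrac12(\mathbb Es_t)^2\big)^{1/2}.
$$

Iterating and using (3), we obtain

$$
\sigma^2\,(\mathbb E|y_i(k)|)^2\ge r^{2k}Y_{ii}. \tag{5}
$$

If $Y_{ii}=0$, put $\Delta_i(k)=0$ and $b_i(k)=r^k$. Otherwise put

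$$
\Delta_i(k)=\frac{r^k\,\overline{\operatorname{sgn}y_i(k)}}{\mathbb E|y_i(k)|}\,\zeta_i(k),\qquad b_i(k)=\frac{r^k|y_i(k)|}{\mathbb E|y_i(k)|}.
$$

Then (4) holds at time $k$, and (5) gives Assumption 1. Since $Y\ne0$, (5) also gives exponential growth. ∎

The destabilizing noise consists of Gaussian vectors with one fixed correlation, aligned with the phases of the transmitted signals. The first-moment estimate above is of the type used for Hardy martingales [11, 12]. It has no real counterpart, because $|x|$ is affine away from the origin on the real line.

## 3 Main Results

We first treat real gains, for which a different argument covers stabilizability as well. We then show that neither bound can be substantially improved. Finally, we turn to constant correlations.

### 3.1 Real Uncertainties and Stabilizability

Consider the real plant

$$
x(k+1)=Ax(k)+Be(k)+B_vv(k),\qquad y(k)=Cx(k)+C_vv(k), \tag{6}
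$$

with $x(0)=0$ and $e=d+\Delta y$. This includes state-dependent and input-dependent noise.

A *causal state feedback* is a sequence of Borel maps $v(k)=\mathcal K_k(x(0),\ldots,x(k))$. It *robustly stabilizes* (6) at level $\sigma^2$ if $\sup_k\mathbb E(|x(k)|^2+|v(k)|^2)<\infty$ for every admissible real pair.

For $\gamma>0$, consider the following LMI in a symmetric $Q$, a diagonal $S$ and a matrix $W$:

$$
\begin{bmatrix}Q&*&*\\AQ+B_vW&Q&0\\CQ+C_vW&0&\gamma S\end{bmatrix}\succ0,\qquad Q-BSB^\top\succ0. \tag{7}
$$

Put $c_m=\inf_{q\ge2}(q-1)m^{2/q}$. The choice $q=\max\{2,2\ln m\}$, familiar from Nemirovski's inequality [13], gives $c_m<6\ln m$ for $m\ge2$.

**Theorem 2.** *Let $(A,B_v)$ be stabilizable.*

*(i) If (7) is feasible, then $v=WQ^{-1}x$ robustly stabilizes (6) at level $1/\gamma$.*

*(ii) If (7) is infeasible, then no causal state feedback robustly stabilizes (6) at any level $\sigma^2>c_m/\gamma$.*

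*Proof.* (i) Put $F=WQ^{-1}$, $A_F=A+B_vF$, $C_F=C+C_vF$, $P=Q^{-1}$ and $D=S^{-1}$. By Schur complements, (7) gives

$$
P\succ A_F^\top PA_F+\gamma^{-1}C_F^\top DC_F,\qquad B^\top PB\prec D .
$$

Hence $A_F$ is stable, and $G_l=C_FA_F^{l-1}B$ satisfies $\sum_lG_l^\top DG_l\preceq\gamma B^\top PB\prec\gamma D$. Thus $\bar\nu(G)<\gamma$. By Theorem 1(i), $y$ and $e$ have bounded variance, and so do $x$ and $v$.

(ii) We extract a certificate of infeasibility and use it to build a bounded process whose correlation with $x$ diverges.

**Step 1: the certificate.** By the semidefinite alternative, there are two positive semidefinite multipliers, not both zero, that annihilate (7). Write the first as the covariance of a centered Gaussian vector $(\lambda,-\lambda',-\mu)$, and call the second $\Omega$. Put $\varphi=A^\top\lambda'+C^\top\mu$ and $\beta_i=(B^\top\Omega B)_{ii}^{1/2}$. The coefficients of $W$, $Q$ and $S$ give

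$$
\begin{gathered}
\mathbb E[(B_v^\top\lambda'+C_v^\top\mu)\lambda^\top]=0,\\
\operatorname{cov}\lambda'+\Omega=\mathbb E[\varphi\lambda^\top+\lambda\varphi^\top-\lambda\lambda^\top],\qquad\gamma\,\mathbb E\mu_i^2=\beta_i^2 .
\end{gathered} \tag{8}
$$

Let $\hat\varphi=\mathbb E[\varphi\mid\lambda]$ and $\Sigma=\operatorname{cov}\hat\varphi$, and let $\mathcal R$ be the range of $\Sigma$. The right side of the second identity equals $\Sigma-\operatorname{cov}(\hat\varphi-\lambda)$.

Write $\mathbb E[\lambda'\mid\hat\varphi]=\Lambda\hat\varphi$ and $\mathbb E[\mu\mid\hat\varphi]=\Gamma\hat\varphi$. Since $\hat\varphi$ is linear in $\lambda$ and conditioning reduces covariances,

$$
A^\top\Lambda+C^\top\Gamma=I,\qquad B_v^\top\Lambda+C_v^\top\Gamma=0\qquad\text{on }\mathcal R, \tag{9}
$$

$$
\Lambda\Sigma\Lambda^\top+\Omega\preceq\Sigma,\qquad\gamma\,(\Gamma\Sigma\Gamma^\top)_{ii}\le\beta_i^2 . \tag{10}
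$$

By (10), $\mathcal R$ contains the range of $\Omega$ and is invariant under $\Lambda$, and the powers of $\Lambda$ are bounded on $\mathcal R$.

We have $\Sigma\ne0$, since otherwise (8) forces $\lambda$, $\lambda'$, $\Omega$ and $\mu$ to vanish. We also have $\beta\ne0$. Otherwise $\Gamma=0$ on $\mathcal R$, and (9) gives $((A+B_vF)^\top)^k\Lambda^k=I$ on $\mathcal R$ for all $F$ and $k$. This is impossible when $A+B_vF$ is stable.

**Step 2: the noise.** Let the filtration be generated by mutually independent centered Gaussian vectors $\xi(k),\xi'(k)$ of covariance $\Omega$. Given any causal state feedback, define recursively

$$
d(k)=B^\top\xi'(k),\qquad\Delta_i(k)=\sigma\operatorname{sgn}(y_i(k))\,(B^\top\xi(k))_i/\beta_i ,
$$

with $\Delta_i=0$ if $\beta_i=0$. This pair is admissible. Suppose that $x$ and $v$ are bounded in $L^2$.

Choose $q\ge2$ and $\varepsilon>0$ with $(q-1)(m^{2/q}+\varepsilon^2)\le\sigma^2\gamma$. Let $p=q/(q-1)$ and, with the convention $0/0=0$,

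$$
Z_k=\max_i\big(|y_i(k)|/\|y_i(k)\|_p\big)^{p-1}.
$$

Then $Z_k$ is predictable, $\|Z_k\|_q^q\le m$, and $\mathbb E[Z_k|y_i(k)|]\ge\|y_i(k)\|_p$ for every $i$.

**Step 3: the test process.** Define the $\mathcal R$-valued process

$$
\pi(0)=0,\qquad\pi(k+1)=\Lambda\pi(k)+Z_k\xi(k)+\varepsilon\xi'(k).
$$

Gaussian hypercontractivity [14] gives $\|a+sg\|_q^2\le a^2+(q-1)s^2$ for real $a,s$, a standard Gaussian $g$, and $q\ge2$. Let $F_t$ be a real martingale with conditionally Gaussian increments of conditional variances $s_t^2$. Applying this inequality conditionally, and then Minkowski's inequality in $L^{q/2}$, we get

$$
\|F_t\|_q^2\le\|F_{t-1}\|_q^2+(q-1)\|s_t^2\|_{q/2}.
$$

Apply this to the partial sums of $h^\top\pi(k)=\sum_{t<k}h^\top\Lambda^{k-1-t}(Z_t\xi(t)+\varepsilon\xi'(t))$, for any vector $h$. Since $\sum_l\Lambda^l\Omega(\Lambda^l)^\top\preceq\Sigma$ by (10),

$$
\|h^\top\pi(k)\|_q^2\le(q-1)(m^{2/q}+\varepsilon^2)\,h^\top\Sigma h\le\sigma^2\gamma\,h^\top\Sigma h .
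$$

Therefore $\pi$ is bounded in $L^2$, and $\|(\Gamma\pi(k))_i\|_q\le\sigma\beta_i$.

Let $J_k=\mathbb E[\pi(k)^\top x(k)]$. By (9), whatever the control is,

$$
(\Lambda\pi)^\top(Ax+B_vv)=\pi^\top x-(\Gamma\pi)^\top y .
$$

It follows that

$$
J_{k+1}-J_k=\sum_i\Big(\sigma\beta_i\,\mathbb E[Z_k|y_i(k)|]-\mathbb E[(\Gamma\pi(k))_i\,y_i(k)]\Big)+\varepsilon|\beta|^2 .
$$

Each term of the sum is nonnegative by Hölder's inequality. Hence $J_k\to\infty$, which contradicts the boundedness of $\pi$ and $x$ in $L^2$. ∎

Thus, if any causal state feedback tolerates the variance $\sigma^2$, then (7) supplies a static gain for each variance below $\sigma^2/c_m$. Removing the control input gives the real analogue of Theorem 1.

**Corollary 1.** *Every real, stable, strictly causal $G$ satisfies $\nu_{\mathbb R}(G)\le\bar\nu(G)\le c_m\,\nu_{\mathbb R}(G)$.*

*Proof.* The first inequality is Theorem 1(i). For the second, we may assume $\gamma=\bar\nu(G)>0$. Take a stable realization of $G$, with $B_v=0$ and $C_v=0$. Then (7) is infeasible, because feasibility implies $\bar\nu(G)<\gamma$. For $\sigma^2>c_m/\gamma$, Theorem 2(ii) with $v=0$ gives an admissible pair for which $x$ has unbounded variance. Since $A$ is stable, $e$ and hence $y$ have unbounded variance too. ∎

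### 3.2 Sharpness of the Bounds

**Theorem 3.** *(i) For every $\delta>0$, there is a strictly causal finite impulse response (FIR) plant with complex coefficients such that $\bar\nu(G)\ge(2-\delta)\,\nu_{\mathbb C}(G)$ and $\nu_{\mathbb C}(G)>0$.*

*(ii) There is $c>0$ such that, for every sufficiently large $m$, some real strictly causal $m\times m$ FIR plant satisfies*

$$
\bar\nu(G)\ge\frac{c\,\ln m}{(\ln\ln m)^3}\;\nu_{\mathbb R}(G)>0 .
$$

*Proof.* The plant is a tree modelled on multiplicative cascades [15]. A node carrying a signal $y$ passes approximately $y(1+X)$ and $y(1-X)$ to its children, where $X$ is a filtered version of its noise. This increases the average of $|y|^2$. For real $|X|\le1$, it leaves the average of $|y|$ unchanged. To suppress large values of $X$, we filter on many time scales, a device suggested by marginal disordered systems [16]. We need two lemmas.

**Lemma 3.** *Let $G$ be FIR. Suppose there is $\kappa>1$ such that $\|e\|\le\kappa\|d\|$ for all admissible pairs that vanish after a finite time. Then (1) is robustly mean-square stable.*

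By causality, the bound also holds when $\Delta$ does not vanish eventually. Let $G_l=0$ for $l>L$. Let $e^t$ be the response to the single sample $d(t)$, and put $S(k)=\sum_{j\ge k}\mathbb E|e^t(j)|^2$. Then $S(t)\le\kappa^2\,\mathbb E|d(t)|^2$.

For $k\ge t$, the signal $e^t1_{[k,\infty)}$ solves (1) with the admissible pair $(\Delta1_{[k+L,\infty)},\ e^t1_{[k,k+L)})$. Hence $S(k)\le\kappa^2(S(k)-S(k+L))$, so $S$ decays geometrically, uniformly in $t$. Minkowski's inequality applied to $e=\sum_te^t$ proves Lemma 3.

Next, put $U=\{\pm1\}$ if $\mathbb K=\mathbb R$, and $U=\{\pm1,\pm\mathrm i\}$ if $\mathbb K=\mathbb C$. Define the filters

$$
(\mathsf B_Lf)(k)=L^{-1/2}\sum_{l=1}^Lf(k-l).
$$

**Lemma 4.** *Let $n$ be sufficiently large and $\sigma^2=1/(16\ln n)$. Let $L_a=n^{4a}\ell$ for an integer $\ell\ge1$. For a scalar process $\Delta$ satisfying Assumption 1, put*

$$
R(k)=\operatorname*{avg}_{1\le a\le n,\ \omega\in U}\big|1+\omega\,(\mathsf B_{L_a}\Delta)(k)\big| .
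$$

*Then, for every interval $I$ of $L_n$ integers and every $t<\min I-L_n$,*

$$
\operatorname*{avg}_{k\in I}\mathbb E[R(k)^2\mid\mathcal F_t]\le1+\epsilon_n .
$$

*Here $\epsilon_n$ depends only on $n$ and $\mathbb K$. It equals $35\sigma^2/n$ for $\mathbb K=\mathbb R$, and $(\frac12+o(1))\sigma^2$ for $\mathbb K=\mathbb C$.*

Conditioning on an event of $\mathcal F_t$ preserves Assumption 1 at later times, so it suffices to bound the unconditional expectation.

The function $\psi(x)=\operatorname{avg}_\omega|1+\omega x|-1$ is convex and 1-Lipschitz, and $0\le\psi(x)\le|x|^2/2$. In the real case, $\psi(x)=(|x|-1)_+$. In the complex case, Taylor expansion near $0$ and the bound $\psi(x)\le|x|$ give $\psi(x)\le|x|^2/4+O(|x|^3)$ on all of $\mathbb C$.

Put $X_a=\mathsf B_{L_a}\Delta$ and $\tau_a=2\sigma^2L_a^{1/2}$. Split $\Delta$ into three parts, according to whether $|\Delta|$ lies in $[0,\tau_a]$, $(\tau_a,\tau_{a+1}]$ or $(\tau_{a+1},\infty)$, and subtract from each part its conditional mean. This gives $X_a=X_a'+X_a''+X_a'''$, with the following bounds.

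- The increments of $X_a'(k)$ are bounded by $4\sigma^2$, and each has conditional variance at most $\sigma^2/L_a$. Since $\exp x\le1+x+x^2$ for $|x|\le1$,
$$
\mathbb E\exp(\lambda\operatorname{Re}X_a')\le\exp(\lambda^2\sigma^2)\qquad\text{for real }|\lambda|\le1/(4\sigma^2). \tag{11}
$$
The same holds for the imaginary part.
- The intervals $(\tau_a,\tau_{a+1}]$ are disjoint, and fewer than $2L_n$ samples of $\Delta$ are involved. Hence $\operatorname{avg}_{a,\,k\in I}\mathbb E|X_a''(k)|^2\le2\sigma^2/n$.
- We have $\mathbb E|X_a'''|\le2\sigma^2L_a^{1/2}/\tau_{a+1}=n^{-2}\le\sigma^2/n$.

For $0<\theta<1$, the properties of $\psi$ give

$$
\psi(X_a)\le(1-\theta)\,\psi\Big(\frac{X_a'}{1-\theta}\Big)+\frac{|X_a''|^2}{2\theta}+|X_a'''| .
$$

Let $\bar\psi=\operatorname{avg}_{a,\,k\in I}\mathbb E\,\psi(X_a(k))$.

In the real case, take $\theta=1/2$ and $\lambda=1/(4\sigma^2)$. The first term is $(|X_a'|-\frac12)_+\le\lambda^{-1}\exp(\lambda|X_a'|-\lambda/2)$. By (11), its mean is at most $8\sigma^2\exp(-1/(16\sigma^2))=8\sigma^2/n$. Hence $\bar\psi\le11\sigma^2/n$.

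In the complex case, take $\theta=\sigma$. Then (11) with $\lambda=\pm1/\sigma$ gives $\mathbb E|X_a'|^3=O(\sigma^3)$. Hence $\bar\psi\le(\frac14+o(1))\sigma^2$.

Since $R=1+\operatorname{avg}_a\psi(X_a)$, it remains to bound the quadratic terms. We have $\mathbb E\,\psi(X_a)^2\le\sigma^2$. For $a<b$, put $\mathcal G=\mathcal F_{k-L_a-1}$ and $\tilde X=\mathbb E[X_b(k)\mid\mathcal G]$. Then $\|X_b(k)-\tilde X\|_2\le\sigma n^{-2}$ and $\mathbb E[\psi(X_a(k))\mid\mathcal G]\le\sigma^2/2$. The Cauchy–Schwarz and Jensen inequalities give

$$
\mathbb E[\psi(X_a)\psi(X_b)]\le\mathbb E[\psi(X_a)\psi(\tilde X)]+\frac{\sigma^2}{n^2}\le\frac{\sigma^2}2\,\mathbb E\,\psi(X_b)+\frac{\sigma^2}{n^2}.
$$

Thus $\operatorname{avg}_{k\in I}\mathbb ER(k)^2\le1+(2+\sigma^2)\bar\psi+2\sigma^2/n$, which proves Lemma 4.

**Step 1: the plant.** Keep $n$, $\sigma$ and $\epsilon_n$ as in Lemma 4. Given $s>\epsilon_n$, choose an integer $N\ge1$ and $\alpha>0$ with

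$$
\Big(\frac{1+s}{1+\epsilon_n}\Big)^N\ge\frac{4\sigma^2}{s},\qquad\alpha^2s(1+s)^N=1. \tag{12}
$$

Then $\alpha\sigma(1+\epsilon_n)^{N/2}\le1/2$.

Let $M$ be a large integer, to be fixed in Step 3. Put $\ell_{N-1}=1$. For $h=N-1,\ldots,0$, put

$$
L_{h,a}=n^{4a}\ell_h,\qquad K_h=L_{h,n},\qquad\ell_{h-1}=M^2K_h^2 .
$$

The channels are the words $w$ of length $0\le|w|\le N$ over the alphabet $\{1,\ldots,n\}\times U$. Define the strictly causal FIR plant

$$
y_\emptyset=\alpha\,\mathsf B_{\ell_{-1}}\operatorname*{avg}_{|w|=N}e_w,\qquad y_{w(a,\omega)}=y_w+\omega\,\mathsf B_{L_{h,a}}e_w\quad(|w|=h<N). \tag{13}
$$

**Step 2: the scaled bound.** Define $Y\succeq0$ by $Y_{ww}=s(1+s)^{|w|}$, with all words of length $N$ perfectly correlated and all other pairs uncorrelated. Each filter $\mathsf B_L$ has unit $\mathcal H_2$ norm, so (12) and (13) give

$$
\Phi(Y)_{ww}=1+\sum_{h<|w|}s(1+s)^h=Y_{ww}/s .
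$$

By Lemma 1, $\bar\nu(G)\ge1/s$.

**Step 3: stability at level $\sigma^2$.** Take an admissible pair that vanishes after a finite time, so that all norms below are finite. Let $\kappa$ denote constants that may depend on $n,N,\alpha$, but not on $M$ or on the pair. Put

$$
\mathcal N_h=\Big\|\operatorname*{avg}_{|w|=h}|y_w|\Big\| .
$$

Write $\nabla f(k)=f(k)-f(k-1)$. For a martingale difference sequence $f$, we have $\|\mathsf B_Lf\|=\|f\|$ and $\|\nabla\mathsf B_Lf\|=(2/L)^{1/2}\|f\|$.

Induction down the tree gives the first of the following bounds, and the conditional Minkowski inequality gives the second:

$$
\|e\|\le\kappa(\mathcal N_0+\|d\|),\qquad\mathcal N_0\le\alpha\sigma\,\mathcal N_N+\kappa\|d\| . \tag{14}
$$

We claim that, for $h<N$,

$$
\mathcal N_{h+1}\le(1+\epsilon_n)^{1/2}\mathcal N_h+\kappa\|e\|/M+\kappa\|d\| . \tag{15}
$$

Let $|w|=h$ and $K=K_h$. Every filter occurring in $y_w$ has length at least $M^2K^2$. Hence $\|\nabla y_w\|\le\kappa\|e\|/(MK)$.

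Divide time into blocks $I_j=(jK,(j+1)K]$, and put $\phi_{w,j}=y_w((j-1)K)$. By the Cauchy–Schwarz inequality,

$$
\sum_j\sum_{t\in I_{j-1}\cup I_j}\mathbb E|y_w(t)-\phi_{w,j}|^2\le8K^2\|\nabla y_w\|^2\le\kappa\|e\|^2/M^2 . \tag{16}
$$

For $k\in I_j$, and with $\mathsf B=\mathsf B_{L_{h,a}}$, write

$$
y_{w(a,\omega)}(k)=\phi_{w,j}\big(1+\omega(\mathsf B\Delta_w)(k)\big)+\varrho(k),
$$

where

$$
\varrho(k)=y_w(k)-\phi_{w,j}+\omega\,\mathsf B[\Delta_w(y_w-\phi_{w,j})](k)+\omega\,\mathsf Bd_w(k).
$$

The samples entering $\mathsf B$ lie in $I_{j-1}\cup I_j$, where $\phi_{w,j}$ is already determined. The summands of $\mathsf B[\Delta_w(y_w-\phi_{w,j})](k)$ are therefore martingale differences. By (16), $\|\varrho\|\le\kappa\|e\|/M+\|d\|$.

Let $R_w$ be the process of Lemma 4 for $\Delta_w$. Condition on $\mathcal F_{(j-1)K}$, and apply Minkowski's inequality jointly in $k\in I_j$ and the sample point. Lemma 4 gives

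$$
\sum_{k\in I_j}\mathbb E\Big(\operatorname*{avg}_{|w|=h}|\phi_{w,j}|R_w(k)\Big)^2\le(1+\epsilon_n)\,K\,\mathbb E\Big(\operatorname*{avg}_{|w|=h}|\phi_{w,j}|\Big)^2 .
$$

This step holds for every dependence between the channels. By (16), the sum over $j$ of the right side is at most $(1+\epsilon_n)(\mathcal N_h+\kappa\|e\|/M)^2$. This proves (15).

Iterating (15) and using (14) gives $\mathcal N_0\le\frac12\mathcal N_0+\kappa\|e\|/M+\kappa\|d\|$. Hence $\|e\|\le\kappa\|e\|/M+\kappa\|d\|$. For large $M$, Lemma 3 applies, so $\nu_{\mathbb K}(G)\le1/\sigma^2$.

Moreover, $\nu_{\mathbb K}(G)>0$ by Step 2 together with Theorem 1 or Corollary 1. We conclude that

$$
\bar\nu(G)/\nu_{\mathbb K}(G)\ge\sigma^2/s .
$$

**Case I: complex gains.** Taking $s$ close to $\epsilon_n$ and $n$ large makes $\sigma^2/s\ge2-\delta$.

**Case II: real gains.** Take $s=3\epsilon_n$, so that $\sigma^2/s=n/105$. Since $(1+s)/(1+\epsilon_n)\ge1+\epsilon_n$, condition (12) holds with $N=O(n\ln^2n)$. The number of channels is at most $(2n)^{N+1}=\exp O(n\ln^3n)$. Given $m$, take $n=\lfloor c'\ln m/(\ln\ln m)^3\rfloor$ with a small absolute constant $c'$, and add disconnected channels to reach $m$. ∎

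The plants in (13) have very long memory, so Theorem 3 concerns bounds that depend on the number of channels alone. Together with Theorem 1, it shows that $\nu_{\mathbb C}/\nu_{\mathbb R}$ is unbounded over real plants. It also shows that the factor $c_m$ in Theorem 2 cannot be replaced by a constant.

### 3.3 Constant Unknown Correlation

Suppose now that the real noise vectors are i.i.d., independent of $d$, with covariance $\sigma^2\Pi$. By [4] and [1, Theorem 1], the loop is mean-square stable if and only if $\sigma^2\rho(\mathcal T_\Pi)<1$, where $\mathcal T_\Pi(X)=\Phi(\Pi\circ X)$. When $\Pi$ is unknown, the relevant quantity is

$$
\nu_0(G)=\max\{\rho(\mathcal T_\Pi):\ \Pi\succeq0\text{ real},\ \Pi_{ii}=1\text{ for all }i\}.
$$

**Theorem 4.** *Approximating $\nu_0(G)$ within any fixed constant factor is NP-hard, even for strictly causal FIR plants with rational coefficients.*

*Proof.* We use the hardness of Label Cover [17, 18]. An instance is a bipartite graph on $V_1\cup V_2$, with a set of accepted label pairs in $\{1,\ldots,q\}^2$ for each edge. For every $\delta>0$, there is a $q$ for which it is NP-hard to distinguish instances where some labelling satisfies all edges from those where none satisfies more than a fraction $\delta$. As in [19], we encode labels by Fourier coefficients.

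The plant has a channel $0$, and channels $(f,\chi)$ for $f\in V_1\cup V_2$ and $\chi\in\{\pm1\}^q$. Let $\tau=(f,g,a,b)$ range over the edges $(f,g)\in V_1\times V_2$ and their accepted pairs $(a,b)$. Assign distinct delays $l_\tau$ and $l_g$ ($g\in V_2$) consecutively from $2,3,\ldots$. Set

$$
\begin{aligned}
y_{f,\chi}(k)&=e_0(k-1),&&f\in V_1,\\
y_{g,\chi}(k)&=\sum_{\tau=(f,g,a,b)}\chi_b\operatorname*{avg}_{\chi'}\chi'_a\,e_{f,\chi'}(k-l_\tau),&&g\in V_2,\\
y_0(k)&=\sum_{g\in V_2}\operatorname*{avg}_\chi e_{g,\chi}(k-l_g).
\end{aligned}
$$

For fixed $q$, this plant has polynomial size.

Let $h_{f,a}$ be the vector with entry $\chi_a$ at each channel $(f,\chi)$, and zero elsewhere. Put $p_f(a)=4^{-q}h_{f,a}^\top\Pi h_{f,a}\ge0$. For fixed $f$, the vectors $h_{f,a}$ are orthogonal with squared norm $2^q$, and the corresponding block of $\Pi$ has trace $2^q$. Hence $\sum_ap_f(a)\le1$.

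Each $G_l$ maps just one of the three layers of channels to the next. Thus $\mathcal T_\Pi$ annihilates the off-diagonal blocks and maps the three diagonal blocks cyclically. The block of channel $0$ is scalar. Following it once around the cycle gives

$$
\rho(\mathcal T_\Pi)^3=\sum_{\tau=(f,g,a,b)}p_f(a)\,p_g(b).
$$

This is at most the expected number of satisfied edges when labels are drawn independently from distributions dominating the $p_f$.

Conversely, given a labelling $a(\cdot)$, let $h$ equal $\sum_fh_{f,a(f)}$ with its entry at channel $0$ set to $1$. Then $\Pi=hh^\top$ has unit diagonal and gives $p_f(a)=1_{\{a=a(f)\}}$.

Therefore $\nu_0(G)^3$ is exactly the largest number of satisfiable edges. An approximation within a factor smaller than $\delta^{-1/6}$ distinguishes the two cases. ∎

## 4 Illustrative Examples

**Example 1.** Let the $(i,j)$ entry of $G(z)$ be $z^{-i}$, for $1\le i,j\le m$. Then $\Phi(Y)=(\mathbf 1^\top Y\mathbf 1)I$. Every correlation matrix gives $\rho(\mathcal T_\Pi)=m$, so $\nu_0(G)=m$. The choice $D=I$ gives $\bar\nu(G)\le m^2$.

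Let $\xi(k)$, $k\in\mathbb Z$, be independent uniform signs. For $k\ge0$, set $\Delta_i(k)=\sigma\xi(k)\xi(k-i)$, and apply the single input sample $d_1(0)=\xi(0)$. Then $\mathbf 1^\top e(k)=\xi(k)r(k)$, where

$$
r(0)=1,\qquad r(k)=\sigma\sum_{i=1}^mr(k-i)\quad(k\ge1).
$$

This diverges when $\sigma m>1$. Hence $\nu_{\mathbb R}(G)=\nu_{\mathbb C}(G)=\bar\nu(G)=m^2$.

The variables $\Delta_i(k)$ are pairwise independent, so their covariances cannot distinguish them from independent channels. Nevertheless, the tolerable variance is smaller by a factor of $m$. Whiteness in the spectral condition of [1] therefore has to be read in a strong sense, such as the temporal independence assumed in [4].

**Example 2.** Let $G(z)=z^{-1}I$, for which $\nu_{\mathbb R}(G)=\bar\nu(G)=1$. To cover all correlations by a Loewner bound, one needs $\Pi_\Delta\succeq\sigma^2\chi\chi^\top$ for every sign vector $\chi$. Averaging $\chi^\top\Pi_\Delta\chi\ge\sigma^2m^2$ over $\chi$ gives $\operatorname{tr}\Pi_\Delta\ge\sigma^2m^2$. Hence

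$$
\rho(\mathcal T_{\Pi_\Delta})=\max_i(\Pi_\Delta)_{ii}\ge m\sigma^2 .
$$

A Loewner bound therefore certifies at best $\sigma^2<1/m$, while (2) certifies the full range $\sigma^2<1$.

## 5 Conclusion

We have studied mean-square stability and state-feedback stabilizability when the channel noises are martingale differences and only their conditional variances are bounded. For complex gains, the diagonally scaled test determines the margin within a factor of $2$, which is sharp over complex plants. For real gains, its worst-case loss is $(\ln m)^{1-o(1)}$, and a static state feedback is within $O(\ln m)$ of every causal one. Restricting the noise vectors to be i.i.d. makes constant-factor approximation NP-hard. The factor $(\ln\ln m)^3$ between the real bounds, the best constant for real plants under complex gains, and output-feedback design are left open.
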